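# Deciding Whether a Shapley Value Is Zero in Ontology-Mediated Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The drastic Shapley value measures how much an assertion contributes to the answer of an ontology-mediated query (OMQ). Bienvenu, Figueira and Lafourcade showed that computing it is #P-hard for every non-FO-rewritable OMQ in $(\mathcal{ELHI}_\bot,\mathsf{UCQ})$. We prove that for such an OMQ it is NP-complete even to decide whether the value is non-zero, provided that the TBox is *oriented*: no recursion follows the same role in both directions. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, an OMQ with an oriented TBox thus either has an FPRAS or has no efficient multiplicative approximation of any ratio. For $\mathcal{ELH}_\bot$ TBoxes the result holds without exogenous assertions, which gives a P/NP-complete dichotomy for membership in a minimal support. Queries may be disconnected and contain constants. Orientation cannot simply be dropped unless $\mathsf P=\mathsf{NP}$. For arbitrary $\mathcal{ELHI}_\bot$ TBoxes we obtain the dichotomy at the level of TBoxes and, assuming #ETH, a tight $2^{\Omega(n)}$ bound on exact computation for every non-FO-rewritable OMQ.

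**Keywords:** Shapley value, ontology-mediated query answering, description logic, relevance, approximation, dichotomy

## 1. Introduction

The Shapley value divides the wealth of a cooperative game among its players. Livshits et al. [LBKS21] used it to explain query answers: the players are the *endogenous* facts of a database, the remaining *exogenous* facts are taken for granted, and a coalition wins if the query holds. The resulting *drastic Shapley value* is often #P-hard to compute. For a union of conjunctive queries (UCQ), however, it always has a multiplicative fully polynomial randomized approximation scheme (FPRAS).

Bienvenu, Figueira and Lafourcade [BFL24] brought this measure to ontology-mediated query answering. They gave an FP/#P-hard dichotomy for connected constant-free queries over $\mathcal{ELHI}_\bot$ TBoxes. Their main hardness theorem states that exact computation is #P-hard for every non-FO-rewritable OMQ in $(\mathcal{ELHI}_\bot,\mathsf{UCQ})$. As the case of UCQs shows, such a theorem leaves room for efficient approximation.

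An obstacle to approximation is that any multiplicative estimate reveals whether the value is zero, that is, whether the assertion is *relevant*. Relevance is known to be NP-hard for particular $\mathcal{EL}$ OMQs [BFL24]; see also [CLMV20, BFL26] for work on this problem. The closest query-by-query classification is due to Khalil and Kimelfeld [KK23]. For a non-redundant conjunctive regular path query, they give an FPRAS when all its languages are finite, and prove relevance NP-complete otherwise.

We strengthen the hardness theorem of [BFL24] in four ways. Let $Q$ be any non-FO-rewritable OMQ in $(\mathcal{ELHI}_\bot,\mathsf{UCQ})$.

- If its TBox is oriented, then relevance is NP-complete. All $\mathcal{ELH}_\bot$ TBoxes are oriented, and so are many with inverse roles.
- If its TBox is in $\mathcal{ELH}_\bot$, then this holds with no exogenous assertions.
- For every TBox, relevance becomes NP-complete once one suitable disjunct is added to the query.
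- For every TBox, exact computation for $Q$ needs time $2^{\Omega(n)}$ under the counting exponential time hypothesis (#ETH).

The proofs rest on a structural theorem: $Q$ reproduces exactly the game of directed reachability or that of undirected reachability, with one assertion per edge. Two earlier ideas enter here. Lutz and Sabellek [LS22] pump tree-like ABoxes to encode reachability, proving NL-hardness of evaluation for non-FO-rewritable OMQs in $(\mathcal{EL},\mathsf{CQ})$. Amarilli and Ceylan [AC22] distinguish cases according to whether a query survives the replacement of an edge by a zigzag. To dispense with exogenous assertions we must also control arbitrary subsets of the gadgets. We do so by an extremal argument, a general strategy used for counting problems in [Ama23].

Sections 2 and 3 give the background, and Section 4 states the results. Section 5 proves the structural theorem and its consequences. Section 6 removes exogenous assertions, and Section 7 discusses what remains open.

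## 2. Preliminaries

### 2.1. Ontology-mediated queries

Throughout, $Q=(\mathcal T,q)$ consists of an $\mathcal{ELHI}_\bot$ TBox and a Boolean UCQ with set of constants $C$. The logic $\mathcal{ELH}_\bot$ is the fragment without inverse roles. ABoxes range over a fixed finite signature, and we study data complexity. We write $\mathcal A\models Q$, and call $\mathcal A$ a *support*, if $(\mathcal A,\mathcal T)$ entails $q$.

Let $\mathcal K$ be either the class of all ABoxes or the class of $\mathcal T$-consistent ABoxes. **All results hold for both choices**, with inputs restricted to $\mathcal K$. Let $Q_\bot$ be the query that holds exactly outside $\mathcal K$. Homomorphisms are required to fix $C$, and they preserve both $Q$ and $Q_\bot$.

We call $Q$ *rewritable* if some UCQ agrees with it on $\mathcal K$. In particular, an OMQ with no FO-rewriting on $\mathcal K$ is not rewritable. If $Q$ is not rewritable, then $\mathcal K$ contains arbitrarily large minimal supports, since otherwise their finitely many isomorphism types would form a rewriting.

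### 2.2. Datalog form

Replace $\bot$ by a fresh concept name $A_\bot$, so that inconsistency becomes entailment of $\exists x\,A_\bot(x)$. Using further fresh names, bring $\mathcal T$ into the usual normal form, with axioms
$$X\sqcap Y\sqsubseteq Z,\qquad X\sqsubseteq\exists R.Y,\qquad \exists R.Y\sqsubseteq X,\qquad R\sqsubseteq S.$$
Here $X,Y,Z$ are concept names or $\top$, and $R,S$ are possibly inverse roles. Let $\Pi$ be the program with the following rules:

1. $X(x)\leftarrow Y_1(x),\dots,Y_k(x)$, for each inclusion-minimal set of concept names with $\mathcal T\models Y_1\sqcap\dots\sqcap Y_k\sqsubseteq X$. For $k=0$ the rule applies to every individual.
2. $X(x)\leftarrow R(x,y),Y(y)$, whenever $\exists S.Y\sqsubseteq X$ is in $\mathcal T$ and $\mathcal T\models R\sqsubseteq S$. An atom $\top(y)$ is omitted.

Write $\Pi(\mathcal A)$ for the closure of $\mathcal A$ under these rules. The *type* of an individual is its set of concept names in $\Pi(\mathcal A)$.

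A universal model is obtained from $\Pi(\mathcal A)$ by closing under role inclusions and attaching to each individual a tree that depends only on its type (see [BO15]). A query match visits boundedly many individuals and trees. Hence, for $Q'\in\{Q,Q_\bot\}$, there is a UCQ $q'$ with constants in $C$ such that
$$\mathcal A\models Q'\iff\Pi(\mathcal A)\models q'.\tag{1}$$
Fix $d\ge2$ bounding the number of atoms in each disjunct of these two UCQs. A *piece* is a connected component of a disjunct, where atoms are connected through shared variables or constants. The truth of $Q'$ depends only, and monotonically, on which pieces have matches in $\Pi(\mathcal A)$.

The *dependency graph* has an edge from the head of each rule to each concept name in its body. Edges from rules of the second kind are labelled by $R$. We call $\mathcal T$ **oriented** if there is no role name $r$ such that one strongly connected component contains both an edge labelled $r$ and an edge labelled $r^-$.

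For an $\mathcal{ELH}_\bot$ TBox, no rule uses an inverse role, so the TBox is oriented. Range restrictions and existential restrictions on right-hand sides create no labelled edges. The TBox $\{\exists r.A\sqsubseteq A,\ A\sqsubseteq B,\ \exists r^-.B\sqsubseteq B\}$ is also oriented.

## 3. Shapley Value and Reachability

Let $\mathcal A=\mathcal A_{\mathsf n}\uplus\mathcal A_{\mathsf x}$ be partitioned into endogenous and exogenous assertions, with $m=|\mathcal A_{\mathsf n}|$. An assertion $\mu\in\mathcal A_{\mathsf n}$ is *pivotal* for $S\subseteq\mathcal A_{\mathsf n}\setminus\{\mu\}$ if $S\cup\mathcal A_{\mathsf x}\cup\{\mu\}$ satisfies $Q$ and $S\cup\mathcal A_{\mathsf x}$ does not. Its drastic Shapley value is
$$\mathrm{Sh}(\mu)=\sum_{S:\ \mu\text{ is pivotal for }S}\frac{|S|!\,(m-1-|S|)!}{m!}.$$

We write $\mathsf{SVC}_Q$ for computing this value and $\mathsf{REL}_Q$ for deciding whether it is non-zero. The restriction of $\mathsf{REL}_Q$ to $\mathcal A_{\mathsf x}=\emptyset$ is $\mathsf{nREL}_Q$. It asks whether $\mu$ belongs to a minimal support contained in $\mathcal A$. Both decision problems are in NP by (1).

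**Proposition 1** (after [LBKS21]). *If $Q$ is rewritable, then $\mathsf{REL}_Q\in\mathsf P$ and $\mathsf{SVC}_Q$ has a multiplicative FPRAS.*

*Proof.* Let $k$ bound the size of minimal supports in $\mathcal K$. If $\mu$ is pivotal for some set, it is pivotal for a set of size less than $k$. This can be tested in polynomial time, and it implies $\mathrm{Sh}(\mu)\ge m^{-k}$. Sampling random orderings to additive error $O(\varepsilon m^{-k})$ therefore gives relative error $\varepsilon$. ∎

The *reachability game* of a directed or undirected multigraph with vertices $s\ne t$ has the edges as players. A coalition wins if it contains an $s$–$t$ path. An edge has non-zero value exactly when it lies on a simple $s$–$t$ path. We use two known results.

- Deciding whether an arc of a directed graph lies on a simple $s$–$t$ path is NP-complete ([FHW80]; see [KK23, Lemma 5.3]).
- Counting independent sets of bipartite graphs is #P-hard [PB83]. Under #ETH, there are $\varepsilon>0$ and $D$ such that this cannot be done in time $O(2^{\varepsilon n})$ on $n$-vertex bipartite graphs of degree at most $D$ [BDR19].

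**Proposition 2.** *For both directed and undirected reachability games with $m$ edges, computing Shapley values is #P-hard and, under #ETH, requires time $2^{\Omega(m)}$.*

*Proof.* We combine the network of [PB83] with the interpolation of [LBKS21]. Take a bipartite graph with $h$ edges and no isolated vertices. For each edge $xy$, create a triple of edges $s\to x\to y\to t$. Put $m=3h$.

A set of $h$ edges whose deletion destroys all $s$–$t$ paths takes one edge from each triple. If it takes one edge $s\to x$, it must take all edges $s\to x$, and likewise for $y\to t$. The vertices cut off in this way form an independent set, which determines the deleted set. Conversely, every independent set yields such a deletion, and it separates $s$ from $t$ even in the undirected sense. So, if $c_k$ counts the losing coalitions of size $k$, there are $c_{2h}$ independent sets.

For $i=0,\dots,m$, add $i+1$ parallel edges from $s$ to $t$. Each has value
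$$\sum_{k=0}^m c_k\,\frac{k!\,(m-k+i)!}{(m+i+1)!}.$$
Up to scaling and reordering, this linear system has matrix $((i+j)!)_{0\le i,j\le m}$. That is the Gram matrix of $1,x,\dots,x^m$ for the weight $e^{-x}$ on $[0,\infty)$, so it is invertible. We thus recover $c_{2h}$ from $m+1$ games with $O(h)$ edges. ∎

## 4. A Dichotomy for Relevance and Approximation

**Theorem 3.** *Let $Q=(\mathcal T,q)\in(\mathcal{ELHI}_\bot,\mathsf{UCQ})$ be non-rewritable.*

- *(a) $\mathsf{SVC}_Q$ is #P-hard. Under #ETH it requires time $2^{\Omega(n)}$ on ABoxes with $n$ assertions.*
- *(b) If $\mathcal T$ is oriented, then $\mathsf{REL}_Q$ is NP-complete.*
- *(c) If $\mathcal T$ is in $\mathcal{ELH}_\bot$, then $\mathsf{nREL}_Q$ is NP-complete.*
- *(d) There is a connected constant-free CQ $q_0$, using one role name added to the signature, such that $\mathsf{REL}_{(\mathcal T,\,q\vee q_0)}$ is NP-complete.*

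Enumerating all coalitions matches the bound in (a). Combining the other items with Proposition 1 gives the following.

**Corollary 4.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$.*

1. *Let $Q$ have an oriented TBox. If $Q$ is rewritable, then $\mathsf{SVC}_Q$ has an FPRAS. Otherwise it has no randomized polynomial-time multiplicative approximation of any ratio. For $\mathcal{ELH}_\bot$ the same classification holds without exogenous assertions.*
2. *For every $\mathcal{ELHI}_\bot$ TBox $\mathcal T$, either $\mathsf{SVC}_{(\mathcal T,q)}$ has an FPRAS for every Boolean UCQ $q$, or for some Boolean UCQ $q$ it has no such approximation of any ratio.*

Some hypothesis on the TBox is necessary in (b), unless $\mathsf P=\mathsf{NP}$.

**Example 5.** Let $\mathcal T=\{\exists r.A\sqsubseteq A,\ \exists r^-.A\sqsubseteq A\}$ and $q=A(c)$. This OMQ is not rewritable. View each $r(a,b)$ as an undirected edge, and each $A(a)$ as an edge from $a$ to a new vertex $t$. The OMQ holds exactly when $c$ is connected to $t$. After contracting exogenous edges, relevance asks whether an edge lies on a simple $c$–$t$ path. In an undirected graph this is a flow problem, so $\mathsf{REL}_Q\in\mathsf P$.

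## 5. Simulating Reachability

We say that $Q$ *simulates* directed (respectively undirected) reachability if, from every directed (respectively undirected) multigraph with vertices $s\neq t$, one can build in polynomial time a partitioned ABox in $\mathcal K$ with the following properties. It has linear size, it has one endogenous assertion $\mu_e$ per edge $e$, and for every edge set $X$,
$$\mathcal A_{\mathsf x}\cup\{\mu_e:e\in X\}\models Q\iff X\text{ contains an }s\text{–}t\text{ path}.$$

**Theorem 6.** *Every non-rewritable $Q\in(\mathcal{ELHI}_\bot,\mathsf{UCQ})$ simulates directed or undirected reachability. If its TBox is oriented, it simulates directed reachability.*

### 5.1. Proof idea

A large tree-like minimal support contains a portion $E$ that can be repeated without affecting the query. We replace each edge of a graph by a copy of $E$. A directed path then makes the query true, and disconnecting $s$ from $t$ makes it false. What remains is the behaviour on zigzags. If all zigzags satisfy the query, we obtain undirected reachability. Otherwise, we put the longest successful zigzag in front of the graph, so that no further change of direction is tolerated.

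Zigzags do need attention. The argument in [BFL24, Section 6] encodes a bipartite graph with exogenous middle edges, and expects the query to fail when the selected vertices are independent. For Example 5, two non-adjacent selected vertices can still be joined by a zigzag. Our proof of Theorem 3(a) does not use that encoding.

### 5.2. Segments

A *rooted ABox* has a distinguished individual outside $C$. A *segment* is an ABox without constants from $C$ that has two distinct distinguished individuals, its *entry* and *exit*. Distinguished individuals need not occur in assertions. A segment is *long* if its entry and exit are at distance greater than $d$.

For $u,v\notin C$, possibly equal, $\Sigma[u,v]$ is a copy of the segment $\Sigma$ with entry $u$, exit $v$, and all other individuals fresh. We define $K[u]$ in the same way for a rooted ABox $K$, keeping the constants in $C$. Juxtaposition denotes gluing in series. For example, $K\Sigma B=K[u]\cup\Sigma[u,v]\cup B[v]$. The ABox $K\Sigma$ is rooted at the exit of $\Sigma$, and $\Sigma B$ at its entry.

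Write $\Sigma\equiv\Sigma'$ if $\mathcal D\cup\Sigma[u,v]$ and $\mathcal D\cup\Sigma'[u,v]$ agree on both $Q$ and $Q_\bot$, for all ABoxes $\mathcal D$ and all $u,v\notin C$. This is a congruence for gluing. It has finitely many classes: by (1) both queries are definable in monadic second-order logic, and by the Feferman–Vaught composition theorem [Mak04], only a bounded-rank theory of $\Sigma$ with its two terminals matters.

Call $E$ *idempotent* if $EE\equiv E$. Every segment has an idempotent power. Let $E^{\circlearrowleft}$ be the segment $E[u,w]\cup E[w,w]\cup E[w,v]$ with entry $u$ and exit $v$.

**Lemma 7.** *If $E$ is long and idempotent, then $E^{\circlearrowleft}\equiv E$.*

*Proof.* Let $Q'\in\{Q,Q_\bot\}$. Since $E^{\circlearrowleft}$ contains $EE$, replacing $E$ by $E^{\circlearrowleft}$ preserves $Q'$.

Conversely, suppose $\mathcal D\cup E[u,v]\not\models Q'$. Then $\mathcal D_n=\mathcal D\cup E^n[u,v]$ fails $Q'$ for all $n\ge1$. Let $E_1,\dots,E_n$ be its copies of $E$, and let $w_i$ join $E_i$ to $E_{i+1}$. For large $n$ there are $i,j$ with $1\le i$ and $i+2\le j<n$ such that corresponding individuals of $E_iE_{i+1}$ and $E_jE_{j+1}$ have the same types.

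Identify $w_i$ with $w_j$, calling the merged individual $w$ and the resulting ABox $\mathcal D'$. The image $P$ of $\Pi(\mathcal D_n)$ is closed under $\Pi$, because the merged types agree and each rule has at most one role atom. Hence $\Pi(\mathcal D')\subseteq P$.

Consider a match of a piece in $P$. If it avoids $w$, it is a match in $\Pi(\mathcal D_n)$. Otherwise, since $E$ is long, it stays within the four copies adjacent to $w$ and avoids their other terminals. Folding $E_j,E_{j+1}$ onto $E_i,E_{i+1}$ then gives a match in $\Pi(\mathcal D_n)$. So $\mathcal D'\not\models Q'$. Finally,
$$\mathcal D'=\mathcal D\cup E^i[u,w]\cup E^{j-i}[w,w]\cup E^{n-j}[w,v],$$
and each power can be replaced by $E$. ∎

An ABox is a *tree* if its role assertions form a tree when viewed as an undirected multigraph. The *spine* of a tree segment is the path from its entry to its exit. We write $\sqcup$ for a union of ABoxes with no common individual.

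**Lemma 8.** *If $Q$ is not rewritable, there are a rooted ABox $K$, a long idempotent tree segment $E$, and a rooted tree $B$ without constants from $C$, such that*
$$KEB\in\mathcal K,\qquad KEB\models Q,\qquad KE\sqcup EB\not\models Q.$$
*For $\mathcal{ELH}_\bot$, all role assertions of $E$ and $B$ can be taken to point away from the entry and root, respectively.*

*Proof.* We start with a standard unravelling (compare [BHLW16]). Let $\mathcal A\in\mathcal K$ be a minimal support, and fix a match witnessing (1). Form a *core* from the role assertions of the match, together with one assertion of $\mathcal A$ mentioning each individual of the match.

For each concept assertion $X(a)$ of the match, take a derivation in $\Pi$. Introducing a fresh individual at every application of a rule of the second kind turns it into a tree ABox, which we attach at $a$. For $\mathcal{ELH}_\bot$, this tree is directed away from $a$. The result satisfies $Q$ and maps homomorphically to $\mathcal A$.

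Let $M$ be a minimal support inside it. Then $M\in\mathcal K$. Also $|M|\ge|\mathcal A|$, because the image of $M$ in $\mathcal A$ is a support. The ABox $M$ consists of a core of bounded size and of trees, some possibly detached. By minimality, no individual has two isomorphic branches below it, and no two detached trees are isomorphic. So $|M|$ is bounded in terms of the depth of its trees. By taking $\mathcal A$ large, we obtain an arbitrarily long downward path $a_0,\dots,a_n$ outside the core.

For $i<j$, let $\Sigma_{ij}$ be the subtree at $a_i$ minus the subtree at $a_j$, with entry $a_i$ and exit $a_j$. Restrict to indices divisible by $d+1$, and colour each pair by the class of $\Sigma_{ij}$. Ramsey's theorem gives $i<j<k<l$ with all pairs of the same colour. Then $E=\Sigma_{ij}$ is long and idempotent.

Write $M=K\Sigma_{ij}\Sigma_{jk}\Sigma_{kl}B$, where $B$ is the subtree at $a_l$. The first two claims follow by congruence. The third follows because $K\Sigma_{ij}\sqcup\Sigma_{kl}B$ is a proper subset of $M$. ∎

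### 5.3. The general construction

*Proof of Theorem 6.* Take $K,E,B$ from Lemma 8. For a directed multigraph $G$ with distinguished vertices $s,t$, possibly equal, let
$$N(G)=(KE)[s]\ \cup\ (EB)[t]\ \cup\bigcup_{v\text{ vertex}}E[v,v]\ \cup\bigcup_{(u,v)\text{ arc}}E[u,v].$$
Fix a spine assertion $r(a,b)$ of $E$ that mentions neither terminal. Let $\mu_e=r(a_e,b_e)$ be its copy for the arc $e$.

A *folding* of graphs is a vertex map that preserves the distinguished vertices and sends each arc to an arc or to a single vertex. We use four properties.

- **(N1)** A folding $G\to G'$ induces a homomorphism $N(G)\to N(G')$, because every vertex carries a loop $E[v,v]$.
- **(N2)** $N(G)\in\mathcal K$. Indeed, $G$ folds to a single vertex, whose ABox $KE^{\circlearrowleft}B$ is in $\mathcal K$ by Lemmas 7 and 8.
- **(N3)** If $s$ and $t$ are in different weak components, then $N(G)\not\models Q$. Here $G$ folds to two isolated vertices. Their ABox is contained in $KE^{\circlearrowleft}\sqcup E^{\circlearrowleft}B$, which fails $Q$ by the same lemmas.
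- **(N4)** Deleting assertions $\mu_e$ is homomorphically equivalent to deleting the corresponding arcs. Removing $\mu_e$ splits the tree $E[u,v]$ into two parts, which map into the loops at $u$ and $v$.

Let $Z_j$ be the zigzag $z_0\to z_1\leftarrow z_2\to\cdots\to z_{2j+1}$, with distinguished vertices $z_0$ and $z_{2j+1}$. We have $N(Z_0)\models Q$, since it contains $KE^3B$.

**Case 1: $N(Z_j)\models Q$ for all $j$.** Orient an undirected input $G$ arbitrarily, and take $N(G)$ with just the $\mu_e$ endogenous. If a coalition contains an $s$–$t$ path of length $\ell$, then $Z_\ell$ folds onto that path, so $Q$ holds by (N1). Otherwise $Q$ fails by (N3) and (N4). Thus $Q$ simulates undirected reachability.

**Case 2: for some $j$, $N(Z_j)\models Q$ and $N(Z_{j+1})\not\models Q$.** Given a directed input $(G,s,t)$, build $G'$ from $Z_j$ by replacing its last arc with $G$ and the arcs $z_{2j}\to s$ and $t\to z_{2j+1}$. In $N(G')$, make $\mu_e$ endogenous for the arcs $e$ of $G$ only.

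If a coalition contains a directed $s$–$t$ path, the resulting graph contains $Z_j$ with its last arc subdivided. By Lemma 7, subdivision does not affect $Q$, so $Q$ holds.

Otherwise, fold the resulting graph to $Z_{j+1}$ as follows. Keep $z_0,\dots,z_{2j}$ fixed. Send the vertices of $G$ reachable from $s$ to $z_{2j+1}$, the other vertices of $G$ to $z_{2j+2}$, and the final vertex to $z_{2j+3}$. By (N1) and (N4), $Q$ fails. Thus $Q$ simulates directed reachability.

**Oriented TBoxes.** Suppose that $\mathcal T$ is oriented and that Case 1 holds. Let $\mu_1,\dots,\mu_{2j+1}$ be the marked assertions along $N(Z_j)$. They divide its individuals into consecutive zones $0,\dots,2j+1$ and are the only assertions joining different zones. All use the role name $r$, and consecutive ones point in opposite directions along the zigzag.

A branch of a derivation in $\Pi$ follows a walk in the ABox and a walk in the dependency graph. Within one strongly connected component, it crosses $r$-assertions in one direction only. Once it crosses a marked assertion, both ways of leaving the new zone require the opposite direction. So it crosses at most one marked assertion within each component, and at most one at each change of component. If there are $p$ concept names, the whole derivation stays within $2p$ zones of its starting individual.

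A match witnessing (1), together with its derivations, therefore uses a number of marked assertions bounded independently of $j$. For large $j$, some $\mu_i$ is unused. Its endpoints occur in other assertions, so deleting it preserves $Q$. This contradicts (N3) and (N4). Hence Case 2 holds. ∎

### 5.4. Consequences

*Proof of Theorem 3(a), (b) and (d).* A simulation preserves the game, and hence all Shapley values. Item (a) follows from Proposition 2 and the linear size of the ABox. Item (b) follows from the NP-hardness of relevance in directed reachability games.

For (d) we use paths with forbidden pairs [GMO76]. Let $r$ be the role name of the marked assertions, let $f$ be a new role name, and put
$$q_0=\exists x,y,x',y'\ \ r(x,y)\wedge r(x',y')\wedge f(x,x')\wedge f(y,y').$$
Given a CNF formula with $k$ clauses, take vertices $s=v_0,v_1,\dots,v_k,t$. Add an edge $v_{i-1}\to v_i$ for each literal of clause $i$, and an edge $e_0=(v_k,t)$. On subgraphs of this graph, directed and undirected $s$–$t$ reachability coincide. Build the ABox from the proof of Theorem 6. For all edges $e,e'$ with complementary literals, add the exogenous assertions $f(a_e,a_{e'})$ and $f(b_e,b_{e'})$.

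These assertions introduce no individuals and use a symbol absent from $\mathcal T$ and $q$. So they affect neither $Q$ nor consistency. Apart from them, the only role assertions among the individuals $a_e,b_e$ are the $\mu_e$. Thus $q_0$ matches in the universal model exactly when the coalition contains two complementary edges.

Consequently, $\mu_{e_0}$ is pivotal exactly for the coalitions that select a literal from every clause and contain no complementary pair. Such a coalition exists if and only if the formula is satisfiable. ∎

## 6. Removing Exogenous Assertions

In this section $\mathcal T$ is in $\mathcal{ELH}_\bot$ and $Q$ is not rewritable. When all assertions are endogenous, a coalition can contain incomplete copies of a segment. Several such copies might jointly do the work of a complete one. We first find a segment for which this cannot happen.

### 6.1. A segment in which every assertion is needed

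A *forest* is a rooted ABox without constants from $C$ that is a disjoint union of directed trees, and whose root has no incoming assertion. A *link* is a segment that is a forest rooted at its entry, with its exit a proper descendant of its entry. Its spine is again the path from entry to exit. We use three operations on forests:

- $F\vee F'$ is obtained from disjoint copies by identifying the roots.
- $F^\circ$ is $F$ with a fresh isolated root.
- $\Sigma(F)$ is the forest $\Sigma F$, where $\Sigma$ is a link or a subset of one.

Put $F\le F'$ if $\mathcal D\cup F[u]\models Q'$ implies $\mathcal D\cup F'[u]\models Q'$, for all $\mathcal D$, all $u\notin C$, and both $Q'\in\{Q,Q_\bot\}$. Equalities between forests are meant up to the associated equivalence, which has finitely many classes by Section 5.2.

A root-preserving homomorphism from $F$ to $F'$ gives $F\le F'$. All three operations are monotone, because whatever they add can be included in $\mathcal D$. Since $F\vee F$ maps to $F$, the operation $\vee$ is the least upper bound.

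A *switch* is a tuple $(K,\Sigma,H,L)$ consisting of a rooted ABox, a link and two forests, such that
$$H^\circ\le L\le H,\qquad \Sigma(H)=H,\qquad \Sigma(L)\le L,$$
$$KH\in\mathcal K,\qquad KH\models Q,\qquad KL\not\models Q.$$
One can think of $H$ and $L$ as a high and a low signal, which $K$ tells apart. The condition $H^\circ\le L$ ensures that detached copies of $H$ are harmless, even for disconnected queries.

**Lemma 9.** *There is a switch $(K,E,H,L)$ in which $E$ is long and idempotent and $E'(H)\le L$ for every $E'\subsetneq E$.*

*Proof.* Switches exist. Take $K,E,B$ from Lemma 8, and put $\Sigma=E$, $H=E(B)$ and $L=E(\emptyset)\vee H^\circ$. Idempotence gives $E(H)=H$ and $E(L)=L$, and $KL$ is $KE\sqcup EB$.

Among all switches, first make $H$ minimal for $\le$. Subject to this, make $L$ maximal. Subject to both, make the number of assertions of $\Sigma$ minimum. Let $\Delta$ be an idempotent power of the link that acts as $F\mapsto L\vee\Sigma(L\vee F)$. Then
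$$\Delta(H)=H,\qquad \Delta(F)=\Delta(L\vee F),\qquad \Delta(F)=L\ \text{ whenever }F\le L.$$

**Claim.** *If $F\le H$ and $F\not\le L$, then $\Delta(F)=H$.*

Replacing $F$ by $L\vee F$, we may assume $L<F\le H$. Put $J=\Delta(F)$, so that $L\le J\le H$ and $\Delta(J)=J$.

Suppose that $KJ\not\models Q$. Then $(K,\Delta,H,J)$ is a switch, so $J=L$ by maximality of $L$. But now $\Delta(F)=L\le F$, and $(K\Delta,\Delta,H,F)$ is a switch. This contradicts maximality, since $L<F$.

Hence $KJ\models Q$. From $J\le H$ we get $KJ\in\mathcal K$ and $J^\circ\le L$. So $(K,\Delta,J,L)$ is a switch, and $J=H$ by minimality of $H$. This proves the claim.

Now let $\Sigma'\subsetneq\Sigma$ and $F=\Sigma'(H)$. Clearly $F\le H$, and we show that $F\le L$.

If $\Sigma'$ lacks a spine assertion, then the component of the root of $F$ lies within $\Sigma$, and all other components lie within $\Sigma(H)$. Hence $F\le\Sigma(L)\vee\Sigma(H)^\circ\le L$.

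Otherwise $\Sigma'$ is a link. Suppose that $F\not\le L$, and put $L'=\Sigma'(L)$. The claim gives $\Delta(F)=H$, and $L'\le L$ gives $\Delta(L')=L$. Therefore
$$(\Sigma'\Delta)(F)=F,\qquad(\Sigma'\Delta)(L')=L'.$$
We also have
$$F^\circ\le H^\circ=(H^\circ)^\circ\le L^\circ\le L'\le F.$$
It follows that $(K\Delta,\Sigma'\Delta,F,L')$ is a switch, so $F=H$ by minimality. But then $(K,\Sigma',H,L)$ is a switch with a smaller link, a contradiction.

Finally, let $E$ be a long idempotent power of $\Sigma$. Then $(K,E,H,L)$ is a switch. A proper subset of $E$ is a series of subsets of $\Sigma$, at least one of which is proper. That factor sends every forest below $H$ to one below $L$, and every factor preserves both bounds. ∎

### 6.2. The reduction

Fix the switch of Lemma 9. Choose an inclusion-minimal pair of subsets $K_0\subseteq K$ and $B_0\subseteq H$ such that $K_0EB_0\models Q$.

Let $G$ be a loop-free directed graph in which $s$ has no incoming arc, $t$ has no outgoing arc, and $(s,t)$ is not an arc. Adding a new source and sink ensures the last three conditions without changing which original arcs lie on simple paths. Define
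$$\mathcal A_G=K_0[s]\cup B_0[t]\cup\bigcup_{e\text{ arc}}E[e].$$
Here $E[e]$ is $E[u,v]$ for $e=(u,v)$, with one modification: all arcs with head $v$ share a single copy of the subtree of $E$ rooted at its exit.

**Lemma 10.** *We have $\mathcal A_G\in\mathcal K$. A subset $S\subseteq\mathcal A_G$ satisfies $Q$ if and only if it contains $K_0[s]$, $B_0[t]$, and $E[e]$ for all arcs $e$ of some simple $s$–$t$ path.*

*Proof.* Identifying all vertices other than $s,t$ gives a homomorphism $\mathcal A_G\to K_0E^{\circlearrowleft}B_0$. By Lemma 7, $\mathcal A_G\in\mathcal K$.

If $S$ misses an assertion of $K_0[s]$ or $B_0[t]$, it maps in the same way to an ABox $K_1E^{\circlearrowleft}B_1$ for a strictly smaller pair $(K_1,B_1)$. Then $S\not\models Q$, by Lemma 7 and minimality. If $S$ contains everything listed in the statement, it contains some $K_0E^kB_0$ with $k\ge1$, so $S\models Q$.

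Call an arc $e$ *complete* if $E[e]\subseteq S$. It remains to prove that $S\not\models Q$ when there is no path of complete arcs from $s$ to $t$.

Let $E_e\subseteq E$ consist of the assertions whose copies in $E[e]$ belong to $S$. Unravel $S$ into forests by setting $F_v^0=\emptyset$, $F_t^{n+1}=B_0$, and
$$F_v^{n+1}=\bigvee_{e=(v,w)}E_e(F_w^n)\qquad(v\ne t).$$
By induction, $F_v^n\le H$ for all $v$. Moreover, $F_v^n\le L$ whenever $v$ has no complete path to $t$. Indeed, an incomplete arc contributes at most $E_e(H)\le L$ by Lemma 9. A complete arc leads to another vertex with no complete path, so it contributes at most $E(L)\le L$. In particular, $F_s^n\le L$.

Define $\bar F_v^n$ in the same way with all arcs complete. Then $E(\bar F_v^n)\le H$.

We claim that, for large $n$, every piece with a match in $\Pi(S)$ has a match in $\Pi(KF_s^n)$ or in some $\Pi(E(\bar F_v^n))$.

First consider derivations. Since $\Pi$ uses no inverse roles, they follow role assertions forwards. Suppose that one reaches a vertex $w$ along an arc $e$. Every concept assertion of $S$ at $w$, and every role assertion of $S$ leaving $w$, belongs to the shared subtree at $w$, to an arc leaving $w$, or to $B_0[t]$. All of these are represented in $E_e(F_w^n)$ for $n\ge1$. So finite derivations lift to sufficiently deep unravellings.

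Next, the image of a piece is connected and contains at most one vertex of $G$, because $E$ is long. There are three cases.

- *The image contains $s$ or another individual of $K_0[s]$.* It then lies in $K_0[s]$ and the copies leaving $s$, and avoids their heads. It transfers to $KF_s^n$.
- *The image contains a vertex $v\ne s$.* It then lies in the copies entering or leaving $v$, together with $B_0[t]$ if $v=t$. Send all entering copies to the top copy of $E$ in $E(\bar F_v^n)$, and the rest to their copies in $\bar F_v^n$.
- *Neither holds.* The image then lies in one copy $E[e]$ or in $B_0[t]$. It transfers to $E(\bar F_v^n)$, where $v$ is the head of $e$ or $t$, respectively.

In each case the lifted derivations supply the required concept assertions, which proves the claim.

If $S\models Q$, it follows that $KF\models Q$ for
$$F=F_s^n\vee\bigvee_v E(\bar F_v^n)^\circ.$$
But $F\le L\vee H^\circ=L$, and $KL\not\models Q$. Hence $S\not\models Q$. ∎

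*Proof of Theorem 3(c).* The ABox $\mathcal A_G$ is computable in polynomial time, and a spine assertion of $E[e]$ belongs to no other copy. Distinct simple $s$–$t$ paths have incomparable arc sets. By Lemma 10, they therefore correspond exactly to the minimal supports in $\mathcal A_G$. A spine assertion of $E[e]$ lies in a minimal support if and only if $e$ lies on a simple $s$–$t$ path, and the latter problem is NP-hard. ∎

## 7. Discussion and Future Work

For oriented TBoxes, and assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, rewritability is the exact boundary for multiplicative approximation of the drastic Shapley value. The hardness proofs concern only whether the value is zero. They therefore apply to every responsibility measure that is non-zero exactly on relevant assertions, including the Banzhaf value. Item (c) also covers every score that is a positively weighted sum over the minimal supports containing an assertion.

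We have not classified individual OMQs whose TBoxes are not oriented. Example 5 and Theorem 3(d) show that one such TBox can give both tractable and NP-complete relevance problems for non-rewritable queries. Case 2 in the proof of Theorem 6 establishes NP-completeness whenever a single zigzag fails, so the remaining OMQs are those that tolerate all of these zigzags. We do not know whether approximation is NP-hard for Example 5. The related problem of undirected two-terminal unreliability is #BIS-hard, and its NP-hardness is left open in [FFG26].

It also remains open whether Theorem 3(c) extends to all oriented TBoxes. The proof of Lemma 10 uses that information travels in one direction throughout a derivation, which can fail when different recursions use opposite directions.
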